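\documentclass[leqno,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb,amsmath}
\theoremstyle{definition}
\newtheorem{myexa}{Example}
\newtheorem{mytheo}{Theorem}
\newtheorem{mylemma}{Lemma}
\newtheorem{myprop}{Proposition}
\newtheorem*{myrem}{Remark}

\begin{document}

\begin{center}
{\sc The Bayes Estimator of a Conditional Density:\\ Rates and a Converse to Doob's Theorem}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{.4cm}
\begin{quote}
{\small {\sc Abstract.} We characterize the nonparametric rates at which a conditional density from a given measurable family can be estimated at every parameter and under every covariate distribution. For the Kullback--Leibler loss, such a rate is attainable if and only if the Bayes estimator of every prior attains it, in Ces\`aro mean, almost everywhere. Otherwise one prior and one known discrete covariate distribution defeat every estimator at almost every parameter. In dominated experiments a similar alternative holds for the squared total variation loss and for all rates down to $1/n$.}
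\end{quote}

\begin{itemize}
\item[] \hspace*{-1cm} {\em AMS Subject Class.} (2020): 62F15, 62G07, 62G20, 62C10
\item[] \hspace*{-1cm} {\em Key words and phrases:} conditional density, posterior predictive distribution, individual rates of convergence, least favourable prior, infinite games.
\end{itemize}

\section{Introduction.}

Nogales (2022) shows that the posterior predictive conditional density is consistent in dominated Bayesian experiments. The proof rests on the theorem of Doob (1949) and shares its two limitations: it gives no rate, and it ignores a set of parameters of prior probability zero. Which rates can a theorem of this kind deliver in a given model, and what are they worth to a statistician who has no prior?

For a general estimand they may be worth little. In Bernoulli trials, the indicator that the parameter is rational is estimated consistently almost everywhere under every prior. Yet no estimator is consistent everywhere, because this indicator is not a pointwise limit of continuous functions.

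We prove that this cannot happen with conditional densities. Fix a rate, which may depend on the parameter. {\em Either one estimator attains it at every parameter, or there is one prior under which every estimator misses it at almost every parameter.} Theorem 1 establishes this for the experiments and the loss of Nogales (2022). Theorem 2, the main result, deals with the Kullback--Leibler loss when the covariate distribution is unknown and arbitrary, so that the experiment is not dominated. It shows that a nonparametric rate holds for all parameters and all covariate distributions as soon as it holds almost everywhere for each prior and each {\em known, discrete} covariate distribution. No smoothness, compactness or entropy condition is assumed, and no logarithmic factor is lost.

The rates studied here are individual, or universal: the constant in the risk bound may depend on the true distribution. Minimax rates were described by Yang and Barron (1999) and, for conditional densities and up to logarithms, by Bilodeau et al.\ (2023). They do not determine individual rates, even after splitting the model into countably many parts (Example 3). Individual lower bounds for particular classes appear in Antos and Lugosi (1998), Barron and Hengartner (1998) and Antos et al.\ (2000). For binary classification, complete characterizations are due to Bousquet et al.\ (2021) and Hanneke and Moran (2026), and only a few rates occur. Attias et al.\ (2024) found that infinitely many occur already in noiseless regression. We know of no earlier characterization for conditional densities or for regression with noise.

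The use of infinite games with measurable strategies is taken from Bousquet et al.\ (2021). In our game the moves of Nature are finite Bayesian experiments whose difficulty is set by the opponent, which lets one argument cover a continuum of rates. The bound for each move adapts the strong redundancy--capacity theorem of Merhav and Feder (1995). The proof of Theorem 1 uses an exhaustion argument familiar from packing dimension (Tricot, 1982), selection by tests in the manner of Yatracos (1985) and Baraud (2011), the minimax view of boosting (Freund and Schapire, 1996), and vectors of distances as in Bousquet et al.\ (2019).

The examples include an entropy criterion for regression. The known results that we use are stated in the Appendix.

\section{The framework.}

Let $\Omega_1$, $\Omega_2$ and $\Theta$ be standard Borel spaces and $\mu_2$ a $\sigma$-finite measure on $\Omega_2$, which we may take to be a probability. Let $D$ be the set of $\mu_2$-densities with the total variation distance $\rho(p,q)=\frac12\int|p-q|\,d\mu_2$. We fix a Borel map $(p,y)\mapsto p(y)$ that selects a version of each $p\in D$. The Kullback--Leibler divergence between densities or probabilities is written $K(\cdot,\cdot)$.

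The model is a jointly measurable family of conditional densities $f_\theta(y|x)$. We put $f_\theta(x):=f_\theta(\cdot|x)$, so that $(\theta,x)\mapsto f_\theta(x)$ is a Borel map into $D$. A {\em design} is a probability $\nu$ on $\Omega_1$. It is {\em discrete} if it is carried by a countable set. The observations $Z_i=(X_i,Y_i)$ are independent with distribution
$$R_{\theta,\nu}(dx,dy)=f_\theta(y|x)\,\mu_2(dy)\,\nu(dx),$$
and $Z^n=(Z_1,\dots,Z_n)$. An {\em estimator} $T$ is a sequence of universally measurable maps $T_n:(\Omega_1\times\Omega_2)^n\times\Omega_1\to D$, $n\ge0$. Its risks are
\begin{align*}
V_n(T,\theta,\nu)&=E_{\theta,\nu}\,\rho\big(f_\theta(X_{n+1}),T_n(Z^n,X_{n+1})\big)^2,\\
K_n(T,\theta,\nu)&=E_{\theta,\nu}\,K\big(f_\theta(X_{n+1}),T_n(Z^n,X_{n+1})\big).
\end{align*}
Pinsker's inequality gives $V_n\le K_n/2$.

A {\em rate} is a nonincreasing sequence of Borel functions $r_n(\theta)$, $n\ge1$, with $r_1=1$ and such that $a_n(\theta):=nr_n(\theta)$ is nondecreasing. Thus
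\begin{equation}\label{rate}
1\le a_n\le n,\qquad a_{kn}\le ka_n\quad(k\in\mathbb N).
\end{equation}
We write $u_n=O(b_n)$ when all the $u_n$ are finite and $\sup_{n\ge1}u_n/b_n<\infty$. The bound may depend on $\theta$ and $\nu$. A rate is {\em nonparametric} if $\sum_{m\le n}r_m(\theta)=O(a_n(\theta))$ for every $\theta$. Up to constants, this covers $n^{-\gamma(\theta)}(\log en)^{\delta(\theta)}$ with $0<\gamma(\theta)<1$, as well as slow rates such as $1/\log en$.

A prior $Q$ on the pairs $(\theta,\nu)$ determines a joint distribution $\Pi$ of the parameters and the infinite sample. The {\em posterior predictive conditional density} is
$$f_n^*(Z^n,X_{n+1})=E_\Pi\big(f_\theta(X_{n+1})\mid Z^n,X_{n+1}\big).$$
In the dominated case this is the estimator of Nogales (2022), by Lemma 1 of that paper. It is the Bayes estimator for the loss $K$. It is stated there to be the Bayes estimator for $\rho^2$, but this holds only up to a constant (Example 1). The following comparisons are classical; the second is the efficiency argument of Dawid (1984).

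\begin{myprop}\label{prop}
Let $Q$ be a prior and $T$ an estimator.

(i) $\int V_n(f^*,\theta,\nu)\,dQ\le4\int V_n(T,\theta,\nu)\,dQ$ for every $n$.

(ii) For $Q$-almost every $(\theta,\nu)$ there is $c<\infty$ such that, for all $n$,
$$\sum_{m<n}K_m(f^*,\theta,\nu)\le\sum_{m<n}K_m(T,\theta,\nu)+c.$$
\end{myprop}

\begin{proof}
By Jensen's inequality, the $L^2(\Pi)$ norm of $\rho(f_n^*,T_n)$ is at most that of $\rho(f_\theta(X_{n+1}),T_n)$. The triangle inequality gives (i).

Under $\Pi$, $f_m^*$ is the conditional density of $Y_{m+1}$ given $(Z^m,X_{m+1})$. Hence $W_n=\prod_{m<n}T_m(Y_{m+1})/f_m^*(Y_{m+1})$ is a nonnegative supermartingale with $W_0=1$. The maximal inequality gives $E_\Pi\log\sup_nW_n\le1$, so $c=E_{\theta,\nu}\log\sup_nW_n$ is finite $Q$-a.e. When the sum on the right of (ii) is finite, the difference of the two sums is $E_{\theta,\nu}\log W_n\le c$.
\end{proof}

A rate attained everywhere by some estimator is therefore inherited by the Bayes estimators, in these two senses. Our subject is the converse.

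\section{Rates of the Bayes estimator in a dominated experiment.}

In this section the design is a function $\nu_\theta$ of the parameter and has a jointly measurable density with respect to a $\sigma$-finite measure $\mu_1$. We write $R_\theta=R_{\theta,\nu_\theta}$ and $V_n(T,\theta)=V_n(T,\theta,\nu_\theta)$. The quantity shown to tend to zero in Nogales (2022) is $\int V_n(f^*,\theta)\,dQ$.

Let $\delta$ be the total variation distance between $R_\theta$ and $R_{\theta'}$. Then $\int\rho(f_\theta(x),f_{\theta'}(x))\,d\nu_\theta(x)\le2\delta$. Changing first the estimand and then the distribution of $(Z^n,X_{n+1})$, we get, for every $T$,
\begin{equation}\label{equi}
|V_n(T,\theta)-V_n(T,\theta')|\le4\delta+(n+1)\delta.
\end{equation}
Fix a rate $r$. By A1 of the Appendix, $\Theta$ has a complete separable metric, generating its $\sigma$-field, for which all the $r_n$ are continuous and $\theta\mapsto R_\theta$ is continuous in total variation.

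Call $S\subset\Theta$ {\em $k$-easy} if, for every $n\ge1$ and every finitely supported probability $w$ on $S$, some estimator $T$ satisfies
$$w\{\theta:V_n(T,\theta)\le kr_n(\theta)\}\ge1/k.$$
Call $S$ {\em easy} if it is $k$-easy for some $k\in\mathbb N$. Subsets of easy sets are easy. The next lemma is proved in Section 5.

\begin{mylemma}\label{easy}
If $\Theta$ is a countable union of easy sets, some estimator satisfies $V_n(T,\theta)=O(r_n(\theta))$ for every $\theta$.
\end{mylemma}

Suppose that $\Theta$ is not such a union. Remove from $\Theta$ all the open sets that are countable unions of easy sets. By the Lindel\"of property the part removed is itself such a union. What remains is a nonempty closed set $F$, and no nonempty relatively open subset of $F$ is easy.

We build a finitely branching tree. Each node $s$, of depth $|s|$, carries a nonempty relatively open set $G_s\subset F$ and a number $P(s)>0$. At the root these are $F$ and $1$. Put $k_s=\lceil2^{|s|}/P(s)\rceil$. As $G_s$ is not $k_s$-easy, there are $n_s$ and a finitely supported probability $w_s$ on $G_s$ such that
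\begin{equation}\label{noteasy}
w_s\{\theta':V_{n_s}(T,\theta')\le k_sr_{n_s}(\theta')\}<1/k_s\quad\text{for every }T.
\end{equation}
The node $s$ has one child $s\theta'$ for each $\theta'$ in the support of $w_s$, and $P(s\theta')=P(s)w_s(\theta')$. Let $G_{s\theta'}$ be a relatively open neighbourhood of $\theta'$, of diameter at most $2^{-|s|}$, whose closure lies in $G_s$. By (\ref{equi}) we can take it so small that all its points $\theta$ satisfy
\begin{equation}\label{close}
r_{n_s}(\theta)\le2r_{n_s}(\theta'),\qquad\sup_T|V_{n_s}(T,\theta)-V_{n_s}(T,\theta')|\le1/n_s.
\end{equation}
Choose a random branch with transition probabilities $w_s$. The sets $G_s$ along it have exactly one common point $\theta$, which depends continuously on the branch. Let $Q$ be the distribution of $\theta$.

Let $T$ be an estimator and $Q'\ll Q$ a probability. Choose $\varepsilon>0$ so that the event $\{(dQ'/dQ)(\theta)\ge\varepsilon\}$ has positive probability. By L\'evy's zero--one law, there are nodes $s$ of arbitrarily large depth given which this event has probability at least $3/4$. For $|s|\ge2$, (\ref{noteasy}) and (\ref{close}) show that the event
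$$V_{n_s}(T,\theta)\ge\tfrac12(k_s-1)\,r_{n_s}(\theta)$$
also has probability at least $3/4$ given $s$. Both events then occur with conditional probability at least $1/2$, and
\begin{equation}\label{unbounded}
\int\frac{V_{n_s}(T,\theta)}{r_{n_s}(\theta)}\,dQ'(\theta)\ge\frac{\varepsilon P(s)(k_s-1)}4\ge\frac{\varepsilon(2^{|s|}-1)}4 .
\end{equation}
We arrive at the first result.

\begin{mytheo}
In a dominated experiment, for every rate $r$ exactly one of the following holds.
\begin{itemize}
\item[(I)] Some estimator satisfies $V_n(T,\theta)=O(r_n(\theta))$ for every $\theta\in\Theta$.
\item[(II)] There is a prior $Q$ such that every estimator satisfies
$$\limsup_n\frac{V_n(T,\theta)}{r_n(\theta)}=\infty\quad\text{for $Q$-almost every }\theta.$$
\end{itemize}
If $r$ does not depend on $\theta$, then (I) holds if and only if every prior has the same null sets as some prior $Q'$ whose posterior predictive conditional density satisfies $\int V_n(f^*,\theta)\,dQ'(\theta)=O(r_n)$.
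\end{mytheo}

\begin{proof}
The two statements are incompatible. If (I) fails, Lemma \ref{easy} shows that the construction above applies. If $\{\theta:\sup_nV_n(T,\theta)/r_n(\theta)\le c\}$ had positive $Q$-probability for some $T$ and $c$, conditioning $Q$ on it would contradict (\ref{unbounded}). So (II) holds. By (\ref{unbounded}) again, no $Q'$ equivalent to this $Q$ has Bayes risk $O(r_n)$. Conversely, if $T$ satisfies (I) and $Q$ is any prior, take $dQ'/dQ$ proportional to $(1+\sup_nV_n(T,\theta)/r_n)^{-1}$ and apply Proposition \ref{prop}(i).
\end{proof}

\section{Rates of the Bayes estimator under arbitrary designs.}

From now on $\nu$ is unknown and arbitrary. The experiment need not be separable in total variation, so the preceding argument is not available. We work with the loss $K$ and assume:
\begin{itemize}
\item[(F)] there is a universally measurable $f_0:\Omega_1\to D$ such that $B(\theta):=\sup_xK(f_\theta(x),f_0(x))<\infty$ for each $\theta$.
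\end{itemize}
This says exactly that some estimator has $K_0(T,\theta,\nu)<\infty$ for all $\theta$ and $\nu$. It holds if $\Omega_2$ is finite or, more generally, if each $f_\theta$ is bounded.

A {\em block predictor} $q$ assigns to each $(x_1,\dots,x_n)$, in a universally measurable way, a density $q_n(x_1,\dots,x_n)$ on $\Omega_2^n$. Its {\em redundancy} is
$$H_n(q,\theta,\nu)=\int K\Big(\bigotimes_{i\le n}f_\theta(x_i),\,q_n(x_1,\dots,x_n)\Big)d\nu^n=K(R_{\theta,\nu}^n,\nu^n\otimes q_n).$$
Multiplying the successive predictions of an estimator $T$ gives a block predictor with
\begin{equation}\label{chain}
H_n(q,\theta,\nu)=\sum_{m<n}K_m(T,\theta,\nu).
\end{equation}
Conversely, let $q$ be a block predictor and $x$ a new covariate. For $0\le m\le n$ take the conditional density of the $(m+1)$-th response, given that the first $m$ are $y_1,\dots,y_m$, under $q_{n+1}(x_1,\dots,x_m,x,x_{m+1},\dots,x_n)$. Let $T_n$ be the average of these $n+1$ densities. Convexity and the chain rule give
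\begin{equation}\label{batch}
K_n(T,\theta,\nu)\le H_{n+1}(q,\theta,\nu)/(n+1).
\end{equation}

\medskip\noindent{\em The game.}
Fix a rate $r$. Give $\Omega_1$ and $\Theta$ Polish topologies generating their $\sigma$-fields, with all the $a_n$ continuous. By A1, the product topology of $\Theta\times\Omega_1$ has a Polish refinement, with the same Borel sets, for which $(\theta,x)\mapsto f_\theta(x)$ is continuous. Let $d$ be a complete metric for this refinement. After adding $\rho(f_\theta(x),f_{\theta'}(x'))$ to it, we may assume that $d$ dominates this quantity. For each $j\ge1$ fix a countable Borel partition $\mathcal P_j$ of $\Theta\times\Omega_1$ into nonempty cells of $d$-diameter at most $1/j$. For a cell $C$, let $\bar f(C)$ be the closure in $D$ of $\{f_\theta(x):(\theta,x)\in C\}$.

Let $J_h$ be the set of injections $\iota:\{1,\dots,h\}\to\{1,\dots,2h\}$. For $v\in D^{2h}$, let $P_v$ be the distribution of $(\iota,Y_1,\dots,Y_h)$ when $\iota$ is uniform on $J_h$ and, given $\iota$, the $Y_i$ are independent with densities $v_{\iota(i)}$. Its density with respect to the product of the uniform distribution and $\mu_2^h$ is denoted $p_v$.

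An {\em offer} is a quadruple $o=(h,A,j,O)$, where $h,A,j$ are positive integers and $O$ is a nonempty finite subset of $\mathcal P_j^N$ for some $N\ge2h$. There are countably many offers. For $c=(C_1,\dots,C_N)$ put
$$\bar f(c)=\bar f(C_{N-2h+1})\times\dots\times\bar f(C_N)\subset D^{2h}.$$
The offer is {\em $k$-hard} if there are a probability $w$ on $O$ and bounded Borel functions $\varphi_c\ge1$ on $J_h\times\Omega_2^h$ such that
\begin{equation}\label{hard}
\sum_{c\in O}w(c)\varphi_c\le2,\qquad\int\log\varphi_c\,dP_v\ge kA\quad\text{for all }c\in O,\ v\in\bar f(c).
\end{equation}

Nature and the Statistician play in rounds $l=1,2,\dots$, starting with $k_1=1$ and an empty list of covariates.
\begin{itemize}
\item Nature presents an offer $(h,A,j,O)$ and appends $2h$ points of $\Omega_1$ to the list, which becomes $x_1,\dots,x_N$. The move is {\em legal} if $j\ge l$, $O\subset\mathcal P_j^N$ and the offer is $k_l$-hard.
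\item The Statistician picks $c=(C_1,\dots,C_N)\in O$ and a positive integer $k_{l+1}$. A parameter $\theta$ {\em satisfies} this pick if $a_h(\theta)\le A$ and $(\theta,x_i)\in C_i$ for all $i\le N$.
\end{itemize}
The Statistician wins if at some round Nature's move is illegal or no $\theta$ satisfies all the picks made so far. Otherwise Nature wins.

Nature's moves form a Polish space, namely a countable disjoint union of spaces $\Omega_1^{2h}$. The Statistician's moves can be coded by pairs of integers, the first being read modulo $|O|$. The Statistician's winning set is finitely decidable. It is coanalytic, because its complement is a countable intersection of projections of Borel sets along $\Theta$. By A3, either Nature has a winning strategy or the Statistician has a universally measurable one.

\medskip\noindent{\em First case: Nature has a winning strategy.}
We construct a design and a prior. Let Nature play this strategy, and consider the tree whose nodes $s$ are the finite sequences of picks, the integers being announced as follows. The root has weight $\lambda_\emptyset=1/2$. At the node $s$ Nature presents $(h_s,A_s,j_s,O_s)$ and points $x^s_1,\dots,x^s_{2h_s}$. Each child $s'$ of $s$ receives the weight $\lambda_{s'}=\lambda_s/(2|O_s|)$, and on moving to $s'$ the Statistician announces the integer $k_{s'}=(|s'|+1)^2/\lambda_{s'}$. The weights at depth $l$ add up to $2^{-l-1}$, so
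$$\nu=\sum_s\frac{\lambda_s}{2h_s}\sum_{i\le2h_s}\delta_{x_i^s}$$
is a discrete design. All the offers are legal. Fix $w_s$ and $\varphi_{s,c}$ as in (\ref{hard}).

For each node $s$ choose $\theta_s$ satisfying all the picks in $s$. Consider a branch $s_0,s_1,\dots$ and a covariate $x$ that is in its list by round $l$. The points $(\theta_{s_m},x)$, $m\ge l$, lie in one cell of diameter at most $1/l$. This remains true for every larger $l$, so they form a $d$-Cauchy sequence. Since $d$ refines the product topology, its limit is $(\theta,x)$, where $\theta=\lim_m\theta_{s_m}$ does not depend on $x$. By continuity, at each node $s$ of the branch, with $c$ the next pick,
\begin{equation}\label{limit}
v:=(f_\theta(x^s_i))_{i\le2h_s}\in\bar f(c),\qquad a_{h_s}(\theta)\le A_s.
\end{equation}
The limit $\theta$ is a Borel function of the branch. Let $Q$ be its distribution when the branch has transition probabilities $w_s$.

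Fix a node $s\neq\emptyset$ and put $h=h_s$ and $n_s=8h/\lambda_s$. We simulate $P_v$ from $n_s$ observations. Attach to each observation a label $(s',i)$ naming the term of $\nu$ from which its covariate came. The label is drawn from its conditional distribution given the covariate, which does not involve $\theta$. Scan the sample and keep each observation whose label has the form $(s,i)$ with an index $i$ not met before, until $h$ have been kept. If this succeeds, output their indices and responses in order. Otherwise output a symbol $*$. This defines a Markov kernel $\Gamma_s$.

While fewer than $h$ observations have been kept, the next is kept with probability at least $\lambda_s/2$. Comparison with a binomial variable of mean $4h$ and Chebyshev's inequality show that the procedure succeeds with probability at least $1/2$. By symmetry in the indices, given success the output has distribution $P_v$.

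Let $M_n$, $n\ge1$, be arbitrary probabilities on $(\Omega_1\times\Omega_2)^n$, and set $\varphi_{s,c}(*)=1$. Recall that $K(P,M)\ge\int\log\varphi\,dP-\log\int\varphi\,dM$ for bounded $\varphi\ge1$, and that Markov kernels do not increase $K$. With (\ref{hard}) and (\ref{limit}) this gives
$$K(R_{\theta,\nu}^{n_s},M_{n_s})\ge\frac{k_sA_s}2-\log\int\varphi_{s,c}\,d(M_{n_s}\Gamma_s).$$
The last integral has $w_s$-mean at most $2$, so it exceeds $2^{|s|+1}$ with probability at most $2^{-|s|}$. By the Borel--Cantelli lemma this happens only finitely often along almost every branch. By (\ref{rate}) and (\ref{limit}), $1\le a_{n_s}(\theta)\le8A_s/\lambda_s$. Thus, along almost every branch, $n_s\to\infty$ and eventually
\begin{equation}\label{lower}
\frac{K(R_{\theta,\nu}^{n_s},M_{n_s})}{a_{n_s}(\theta)}\ge\frac{(|s|+1)^2}{16}-(|s|+1)\log2\longrightarrow\infty .
\end{equation}

\medskip\noindent{\em Second case: the Statistician has a universally measurable winning strategy $\sigma$.}
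We construct a block predictor with the help of the following lemma, also proved in Section 5.

\begin{mylemma}\label{code}
Fix positive integers $h,A,k,l$ and $N\ge2h$, and let $\mathcal C=\{(j,c):j\ge l,\ c\in\mathcal P_j^N\}$. For $U\subset\mathcal C$ put
$$\mathcal V(U)=\bigcap_{j\ge l}\ \bigcup_{c:(j,c)\in U}\bar f(c).$$
There is a universally measurable map $U\mapsto q_U$, from $\{0,1\}^{\mathcal C}$ to the densities on $J_h\times\Omega_2^h$, with the following property. If no $k$-hard offer $(h,A,j,O)$ has $\{j\}\times O\subset U$, then $K(p_v,q_U)\le kA$ for all $v\in\mathcal V(U)$.
\end{mylemma}

A {\em script} $t$ is a finite, possibly empty, sequence of offers, and $|t|$ is the sum of their numbers $2h$. There are countably many scripts. A pair $(t,x)$ with $x\in\Omega_1^{|t|}$ describes finitely many moves of Nature. The strategy $\sigma$ answers them and announces an integer $k(t,x)$ for the next round.

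Let $(t,x)$, $h$, $A$ and $x'\in\Omega_1^{2h}$ be given. Let $l$ be the number of the next round, $N=|t|+2h$ and $k=k(t,x)$. Let $U$ consist of the pairs $(j,c)\in\mathcal C$ that $\sigma$ never picks. That is, whichever legal offer $(h,A,j,O)$ Nature presents next with the points $x'$, the answer of $\sigma$ is not $c$. Since $\sigma$ picks an element of every offer, $U$ satisfies the hypothesis of Lemma \ref{code}. Put
$$q_{t,A}(x,x')=q_U .$$
This is universally measurable in $(x,x')$, because $U$ is defined by countably many queries to $\sigma$. It involves neither $\theta$ nor $\nu$.

Now fix $(\theta,\nu)$. Let $E_t$ be the set of $x\in\Omega_1^{|t|}$ for which all the moves in $(t,x)$ are legal and $\theta$ satisfies all the picks of $\sigma$. Let $F_t$ be the set of $x\in E_t$ such that
$$\nu^{2h}\{x':(x,x')\in E_{to}\}=0\quad\text{for every offer }o=(h,A,j,O).$$
These sets are universally measurable by A2. We claim that
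\begin{equation}\label{final}
\nu^{|t|}(F_t)>0\quad\text{for some script }t.
\end{equation}
Suppose not. Call $(t,x)$ {\em generic} if $x\notin F_t$ and, for every longer script $t'$ beginning with $t$, the section of $F_{t'}$ at $x$ is null. The empty pair is generic, and the empty list belongs to $E_\emptyset$. If $(t,x)$ is generic and $x\in E_t$, there is an offer $o$ such that $(x,x')\in E_{to}$ for a set of $x'$ of positive measure. By Fubini's theorem, $(to,(x,x'))$ is generic for almost every $x'$. Iterating, we obtain an infinite legal play against $\sigma$ in which $\theta$ satisfies every pick. Nature wins this play, which is impossible. This proves (\ref{final}).

Let $x\in F_t$, $h\ge1$ and $A\ge a_h(\theta)$. For $\nu^{2h}$-almost every $x'$, the list $(x,x')$ belongs to no $E_{to}$. Fix such an $x'$ and $j\ge l$. Let $c\in\mathcal P_j^N$ consist of the cells containing the points $(\theta,u)$, as $u$ runs through the list $(x,x')$. If $\sigma$ picked $c$ from a legal offer $o=(h,A,j,O)$, we would have $(x,x')\in E_{to}$. Hence $(j,c)\in U$. It follows that $v(x'):=(f_\theta(x'_i))_{i\le2h}$ belongs to $\mathcal V(U)$, and so
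\begin{equation}\label{good}
K\big(p_{v(x')},q_{t,A}(x,x')\big)\le k(t,x)A\quad\text{for $\nu^{2h}$-almost every }x'.
\end{equation}

The right $t$, $x$ and $A$ are unknown, so we mix over them. Enumerate the scripts as $t_1,t_2,\dots$. Given auxiliary covariates $\xi\in\Omega_1^h$, let $\xi^{e,i}$ be their $i$-th consecutive block of length $|t_e|$, for $1\le i\le h/(|t_e|+1)$. Put $v_0(x')=(f_0(x'_i))_{i\le2h}$ and
$$\tilde q(\xi,x')=\sum_{e,i,A}2^{-(e+i+A+1)}\,q_{t_e,A}(\xi^{e,i},x')+\beta\,p_{v_0(x')},$$
where $\beta\ge1/2$ makes the weights add up to one.

By (\ref{final}) there are $e$ and $k$ such that $\{x\in F_{t_e}:k(t_e,x)=k\}$ has probability $\pi>0$. Let $(\xi,x')$ have distribution $\nu^{3h}$. The blocks $\xi^{e,i}$ fall in this set independently, each with probability $\pi$, and they are independent of $x'$. If one of them does, we apply (\ref{good}) to the first, with $A=\lceil a_h(\theta)\rceil$. Otherwise we use the last term of $\tilde q$. This yields
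\begin{equation}\label{upper}
\begin{split}
E\,K\big(p_{v(x')},\tilde q(\xi,x')\big)\le{}&kA+(e+\pi^{-1}+A+1)\log2\\
&+(hB(\theta)+\log2)(1-\pi)^{\lfloor h/(|t_e|+1)\rfloor}=O(a_h(\theta)).
\end{split}
\end{equation}

Suppose that we must predict the responses at $x_1,\dots,x_h$ and have $2h$ further covariates. Use $h$ of these as $\xi$. For $\iota\in J_h$, form $x'(\iota)$ by putting $x_i$ in position $\iota(i)$ and the remaining $h$ covariates, in order, in the free positions. Predict with the average over $\iota$ of the conditional density of the responses given $\iota$ under $\tilde q(\xi,x'(\iota))$. For each $\iota$ the pair $(\xi,x'(\iota))$ has distribution $\nu^{3h}$. By convexity and the chain rule, the expected divergence of this prediction is at most the left side of (\ref{upper}).

Finally, split $n$ covariates into three groups of size $h=\lfloor n/3\rfloor$ and at most two leftovers. Predict each group as above, using the covariates of the other two, and predict the leftovers by $f_0$. The product is a block predictor, and by (\ref{upper})
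\begin{equation}\label{red}
H_n(q,\theta,\nu)=O(a_n(\theta))\quad\text{for all $\theta$ and }\nu.
\end{equation}
The two cases together give the main result.

\begin{mytheo}
Assume (F). For every rate $r$ exactly one of the following holds.
\begin{itemize}
\item[(I)] Some block predictor satisfies $H_n(q,\theta,\nu)=O(nr_n(\theta))$ for every $\theta$ and every design $\nu$.
\item[(II)] There are a discrete design $\nu$ and a prior $Q$ on $\Theta$ such that, for any probabilities $M_n$ on $(\Omega_1\times\Omega_2)^n$,
$$\limsup_n\frac{K(R^n_{\theta,\nu},M_n)}{nr_n(\theta)}=\infty\quad\text{for $Q$-almost every }\theta.$$
\end{itemize}
If $r$ is nonparametric, (I) is equivalent to each of the following.
\begin{itemize}
\item[(a)] Some estimator satisfies $K_n(T,\theta,\nu)=O(r_n(\theta))$ for every $\theta$ and every design $\nu$.
\item[(b)] For every prior on the pairs $(\theta,\nu)$, the posterior predictive conditional density satisfies, almost everywhere,
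$$\frac1n\sum_{m<n}K_m(f^*,\theta,\nu)=O(r_n(\theta)).$$
\item[(c)] Statement (b) holds for the priors under which $\nu$ is a fixed discrete design.
\end{itemize}
For such a rate, in case (II) every estimator has $\sup_{n\ge1}K_n(T,\theta,\nu)/r_n(\theta)=\infty$ for $Q$-almost every $\theta$.

If $r$ is any rate that does not depend on $\theta$, (I) is equivalent to:
\begin{itemize}
\item[(d)] For every discrete design $\nu$, $\Theta$ is a countable union of sets $S$ for which $\{R^n_{\theta,\nu}:\theta\in S\}$ has capacity $O(nr_n)$ (see A4).
\end{itemize}
\end{mytheo}

\begin{proof}
By (\ref{lower}) and (\ref{red}), one of (I) and (II) holds. The choice $M_n=\nu^n\otimes q_n$ shows that they are incompatible.

Let $r$ be nonparametric. By (\ref{batch}), (I) implies (a). By Proposition \ref{prop}(ii), (a) implies (b), which contains (c). By (\ref{chain}), (c) excludes (II) and therefore implies (I). The assertion about every estimator in case (II) also follows from (\ref{chain}), after replacing $T_0$ by $f_0$.

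Let $r$ be free of $\theta$. Under (I), the sets $\{\theta:H_n(q,\theta,\nu)\le knr_n\text{ for all }n\}$, $k\in\mathbb N$, satisfy (d), by (\ref{comp}) in the Appendix. Conversely, let $S_1,S_2,\dots$ be as in (d). By A4 there are probabilities $M_n^i$ with $\sup_{\theta\in S_i}K(R^n_{\theta,\nu},M^i_n)=O(nr_n)$. Then $M_n=\sum_i2^{-i}M_n^i$ satisfies $K(R^n_{\theta,\nu},M_n)=O(nr_n)$ for every $\theta$, which excludes (II).
\end{proof}

\begin{myrem}
For every rate, (I) gives an estimator with $K_n=O(r_n(\theta))$, and hence $V_n=O(r_n(\theta))$, under all designs. For rates close to $1/n$ the characterization is exact for the redundancy, but (\ref{chain}) and (\ref{batch}) leave a factor of at most $\log en$ for the risk. We do not know whether (a) can be decided on discrete designs in that range. Rates faster than $1/n$ are not covered by either theorem.
\end{myrem}

\section{Proof of the Lemmas.}

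\begin{proof}[Proof of Lemma \ref{easy}]
{\em Step 1: selection.} Let $g_1,\dots,g_N:\Omega_1\to D$ be measurable and put $L_i=\int\rho(f_\theta(x),g_i(x))^2d\nu_\theta(x)$. We construct, from $n$ observations, an index $\hat\imath$ such that
\begin{equation}\label{select}
E_\theta L_{\hat\imath}\le64L_i+1024\,i/n\quad\text{for all $i$ and }\theta.
\end{equation}
For fixed $x$ write $p=g_i(x)$, $q=g_j(x)$, $s=\operatorname{sign}(q-p)$, $\delta=\rho(p,q)$, $\alpha=\rho(f_\theta(x),p)$ and $\gamma=\rho(f_\theta(x),q)$. Define
$$t_{ij}(x,y)=\frac\delta2\Big(s(y)-\int s\,\frac{p+q}2\,d\mu_2\Big).$$
Then $t_{ji}=-t_{ij}$, $|t_{ij}|\le\delta\le1$ and $\delta^2\le2\alpha^2+2\gamma^2$. Also $\int s(q-p)\,d\mu_2=2\delta$ and $\delta^2\ge\gamma^2/2-\alpha^2$, so
$$E_\theta(t_{ij}\mid x)\le\alpha\delta-\frac{\delta^2}2\le\alpha^2-\frac{\delta^2}4\le\frac54\alpha^2-\frac18\gamma^2 .$$
From $e^u\le1+u+u^2$ for $|u|\le1$ we obtain
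$$E_\theta\exp(t_{ij}/32)\le\exp(L_i/16-L_j/512).$$
Put $\Lambda_{ij}=\sum_{m\le n}t_{ij}(Z_m)/32$, and let $\hat\imath$ be the first minimizer of $c(k)=k+\max_j(\Lambda_{kj}-j)$. Fix $i$ and set
$$\zeta=\log\sum_j\exp\big(\Lambda_{ij}-j+nL_j/512-nL_i/16\big).$$
Then $E_\theta e^\zeta\le1$, so $E_\theta\zeta\le0$. We have $c(i)\le i+\zeta+nL_i/16$ and, for every $k$,
$$c(k)\ge k-\Lambda_{ik}-i\ge nL_k/512-nL_i/16-\zeta-i.$$
As $c(\hat\imath)\le c(i)$, this gives $nL_{\hat\imath}/512\le nL_i/8+2\zeta+2i$, and (\ref{select}) follows.

{\em Step 2: a finite subset $S_0$ of a $k$-easy set.} Fix $n$. Say that $T$ serves $\theta$ if $V_n(T,\theta)\le kr_n(\theta)$. Estimators fall into finitely many classes according to the points of $S_0$ that they serve. By von Neumann's minimax theorem, there is a finitely supported distribution on estimators under which each $\theta\in S_0$ is served with probability at least $1/k$.

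Draw estimators independently from this distribution. Compute the first $n$ of them on $n$ observations, and select one by Step 1 on $n$ further observations. The index of the first draw that serves $\theta$ has mean at most $k$, and it exceeds $n$ with probability at most $k/n$. The risk at each $\theta\in S_0$ is therefore at most
$$64kr_n(\theta)+1025k/n\le b(\theta):=1100\,kr_n(\theta).$$
Since $\rho^2$ is convex, averaging over the draws gives a nonrandomized estimator, based on $2n$ observations, with the same bound.

{\em Step 3: a nonempty $k$-easy set $S$.} Let $(\theta_i)$ be dense in $S$, and let $T^m$ be the estimator of Step 2 for $\{\theta_1,\dots,\theta_m\}$. Let $\eta$ be a probability equivalent to $(\mu_1\times\mu_2)^{2n}\times\mu_1$. Put $u_i^m(z,x)=\rho(T^m(z,x),f_{\theta_i}(x))$. Along a diagonal subsequence, $u_i^m$ converges weakly in $L^2(\eta)$, for each $i$, to a Borel function $u_i$ with values in $[0,1]$. The constraints
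$$u_i(z,x)+u_j(z,x)\ge\rho(f_{\theta_i}(x),f_{\theta_j}(x))\quad\eta\text{-a.e.},\qquad E_{\theta_i}u_i^2\le b(\theta_i)$$
are convex and norm closed, so they pass to the limit.

Let $I(z,x)$ be the first $i$ with $u_i\le\inf_ju_j+n^{-1/2}$, and let $T(z,x)=f_{\theta_{I(z,x)}}(x)$. For every $j$ we have $\rho(T,f_{\theta_j})\le2u_j+n^{-1/2}$ almost everywhere. Hence $V_{2n}(T,\theta)\le8b(\theta)+2/n$ at every $\theta_j$. By (\ref{equi}) and the continuity of $r_n$, this holds on all of $S$.

{\em Step 4: the union.} Let $\Theta=\bigcup_iS_i$ with each $S_i$ easy and nonempty. Given $N\ge3$ observations, put $n=\lfloor N/3\rfloor$. Compute the estimators of Step 3 for $S_1,\dots,S_n$ on $2n$ observations, and select one by Step 1 on $n$ others. If $\theta\in S_i$ and $n\ge i$, (\ref{select}) bounds the risk by a constant, depending on $i$, times $r_n(\theta)$. Since $r_n\le5r_N$ and the risk never exceeds $1$, the lemma follows.
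\end{proof}

\begin{proof}[Proof of Lemma \ref{code}]
We use the notation of A4 for the family $\{p_v:v\in\mathcal V(U)\}$, and write $C(U)$ for its capacity.

The set $\{(U,v):v\in\mathcal V(U)\}$ is Borel. Finitely supported probabilities $w$ on $D^{2h}$, coded as finite lists of points and weights, form a standard Borel space on which $I(w)$ and $m_w$ are Borel. By A2, on the analytic set where $\mathcal V(U)\ne\emptyset$ there are universally measurable maps $U\mapsto w_i(U)$, with $w_i(U)$ carried by $\mathcal V(U)$ and $I(w_i(U))\to C(U)$. Let $q_U$ be the $L^1$ limit of $m_{w_i(U)}$ when it exists, and let $q_U=1$ in all other cases. By A4, if $C(U)<\infty$ then $K(p_v,q_U)\le C(U)$ for all $v\in\mathcal V(U)$.

It remains to show that if $C(U)>kA$, then $U$ contains a $k$-hard offer. In that case some finite subset of $\mathcal V(U)$ has capacity greater than $kA$. Let $w$ maximize $I$ on that subset, and let $\mathcal V_0$ be the support of $w$. By A4, $K(p_v,m_w)=I(w)>kA$ for $v\in\mathcal V_0$. Put $\varphi_v=\max(1,p_v/m_w)$, with $0/0=0$. Then
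$$1\le\varphi_v\le1/w(v),\qquad\sum_vw(v)\varphi_v\le2,\qquad\int\log\varphi_v\,dP_v>kA.$$
For $j\ge l$ and $v\in\mathcal V_0$, choose $c_v$ with $(j,c_v)\in U$ and $v\in\bar f(c_v)$. Each factor of $\bar f(c_v)$ has diameter at most $1/j$. So the $c_v$ are distinct for large $j$, and $P_{v'}$ is within total variation distance $h/j$ of $P_v$ whenever $v'\in\bar f(c_v)$. Since $\log\varphi_v$ is bounded, for large $j$ we have $\int\log\varphi_v\,dP_{v'}\ge kA$ for all such $v'$. Thus $(h,A,j,\{c_v:v\in\mathcal V_0\})$ is $k$-hard.
\end{proof}

\section{Examples.}

\begin{myexa}
The constant in Proposition \ref{prop}(i) cannot be replaced by $1$. Let $\Omega_1$ be a single point and $\Omega_2=\Theta=\{1,2,3\}$. Let $R_\theta$ give mass $1/2$ to $\theta$ and $1/4$ to each other point, and let $Q$ be uniform. After the single observation $Y_1=1$ the posterior is $(\frac12,\frac14,\frac14)$. The posterior predictive distribution is $(\frac38,\frac5{16},\frac5{16})$, and its posterior expected loss $\rho^2$ is $13/512$. The estimate $(\frac25,\frac3{10},\frac3{10})$ has the smaller expected loss $1/40$.
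\end{myexa}

\begin{myexa}
Let $Y=g_\theta(X)+\epsilon$, with $\epsilon$ standard normal and independent of $X$, and $|g_\theta|\le1$. Condition (F) holds with $f_0=N(0,1)$. The risks $V_n$, $K_n$ and the mean squared error for $g_\theta$ admit the same rates. Indeed, $K(N(u,1),N(u',1))=(u-u')^2/2$, Pinsker's inequality leads from $K$ to $\rho^2$, and $u\in[-1,1]$ is a Lipschitz function of the mass that $N(u,1)$ gives to $]0,\infty[$. For $p>0$, Theorem 2 takes the following form.

{\em The rate $n^{-2/(2+p)}$ is attainable at every $\theta$ under every design if and only if, for each discrete $\nu$, the class $\mathcal G=\{g_\theta\}$ is a countable union of sets whose covering numbers in $L^2(\nu)$ satisfy $\sup_{\delta>0}\delta^p\log N(\delta)<\infty$.}

To see this, we compare the condition with (d). Mixing over a $\delta$-net bounds the capacity of a set, for $n$ observations, by $\log N(\delta)+n\delta^2/2$. Under the entropy condition, $\delta=n^{-1/(2+p)}$ makes this $O(n^{p/(2+p)})$. Conversely, let a set have capacity at most $kn^{p/(2+p)}$ for all $n$ and contain $M\ge2$ functions that are $\delta$-separated. The Hellinger affinity of any two of the corresponding distributions is $\int e^{-(g-g')^2/8}d\nu\le e^{-c\delta^2}$, with $c>0$ an absolute constant. With $n=\lceil\log(2M)/(c\delta^2)\rceil$, maximum likelihood identifies the true one with probability at least $1/2$. Fano's inequality gives $\frac12\log M-\log2\le kn^{p/(2+p)}$, so $\log M$ is at most a constant times $\delta^{-p}$.

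Suppose moreover that $\mathcal G$ is convex and compact for pointwise convergence, and that the rate is attainable. For discrete $\nu$, $\mathcal G$ is compact in $L^2(\nu)$. By Baire's theorem the closure of one of the countably many sets contains a relative ball, and hence a homothetic copy of $\mathcal G$. Therefore $c(\nu):=\sup_\delta\delta^p\log N(\delta,\mathcal G,L^2(\nu))$ is finite. It is even bounded in $\nu$, because $c(\sum_i2^{-i}\nu_i)\ge2^{-ip/2}c(\nu_i)$. For such classes, then, the individual rate holds exactly when the uniform entropy is of order at most $\delta^{-p}$.
\end{myexa}

\begin{myexa}
Let the covariate be a path $x$ in the Skorokhod space of right continuous functions on $[0,1]$ with left limits. Let the response depend on the size of its jump at an unknown time: in Example 2, take
$$g_\theta(x)=g\big(\min\{|x(\tau)-x(\tau-)|,1\}\big),\qquad\theta=(\tau,g),$$
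where $0<\tau\le1$ and $g:[0,1]\to[0,1]$ is $1$-Lipschitz. The paths charged by a discrete design have countably many jump times in all. Each of these times gives a class with entropy of order at most $1/\delta$, and all other values of $\tau$ give constant functions. Hence one estimator attains the rate $n^{-2/3}$ at every $\theta$, whatever the distribution of the paths.

This cannot be obtained by splitting $\Theta$ into countably many parts and using distribution-free minimax bounds. One part would contain $(\tau,\mathrm{id})$ for infinitely many $\tau$. Given $n$, choose distinct such times $\tau_S$, indexed by the subsets $S$ of $\{1,\dots,2n\}$. Let $x_i$ be a step function with a unit jump at $\tau_S$ exactly when $i\in S$. Take the uniform design on $x_1,\dots,x_{2n}$ and the uniform prior on these parameters. The values $g_\theta(x_i)$ are independent fair bits, and the new covariate is absent from the sample with probability at least $1/2$. So the minimax mean squared error on this part is at least $1/8$ for every $n$.
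\end{myexa}

\section{Appendix.}

A map between standard Borel spaces is {\em universally measurable} if it is measurable for the completion of every probability on its domain. A set is {\em analytic} if it is the projection of a Borel set, and {\em coanalytic} if its complement is analytic.

\medskip\noindent{\bf A1} (Kechris, 1995, Theorem 13.11). Given a Borel map from a Polish space into a separable metric space, there is a finer Polish topology on the domain, with the same Borel sets, that makes the map continuous.

\medskip\noindent{\bf A2} (Bertsekas and Shreve, 1978, Section 7.7, in particular Propositions 7.44, 7.46 and 7.50). Analytic sets are universally measurable. Universal measurability is preserved by composition and by integrating out one variable of a nonnegative function. If $E$ is a Borel subset of a product of two standard Borel spaces and $I$ is a real Borel function on $E$, there are universally measurable maps $w_i$, defined on the first projection of $E$, such that $(u,w_i(u))\in E$ and $I(u,w_i(u))\to\sup\{I(u,w):(u,w)\in E\}$.

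\medskip\noindent{\bf A3} (Gale and Stewart, 1953; Bousquet et al., 2021, Theorem B.1 of the full version). Two players move alternately, with perfect information, for infinitely many rounds. The first moves in Polish spaces and the second in countable sets. Suppose that the winning set of the second player is {\em finitely decidable}: each of its elements has a finite initial segment all of whose continuations are winning. Then one of the players has a winning strategy. If this set is also coanalytic and the second player has a winning strategy, then that player has a universally measurable one.

\medskip\noindent{\bf A4} (Kemperman, 1974; see also Haussler, 1997). For a finitely supported probability $w$ on a nonempty family of probability measures, put
$$m_w=\sum_pw(p)\,p,\qquad I(w)=\sum_pw(p)K(p,m_w).$$
The {\em capacity} of the family is $C=\sup_wI(w)$. If $C<\infty$, there is a probability $q$ with $K(p,q)\le C$ for every member $p$.

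Two consequences follow from the identity, valid for any probability $q$,
\begin{equation}\label{comp}
\sum_pw(p)K(p,q)=I(w)+K(m_w,q).
\end{equation}
For the $q$ above it gives $K(m_w,q)\le C-I(w)$. So $m_{w_i}\to q$ in total variation whenever $I(w_i)\to C$, and $q$ has a density if the members of the family do. For a finite family, $I$ is continuous and attains its maximum at some $w$. Then $m_w=q$, and $K(p,m_w)=C$ on the support of $w$.

\section{References.}

\begin{itemize}
\item Antos, A., Gy\"orfi, L., Kohler, M. (2000) Lower bounds on the rate of convergence of nonparametric regression estimates, J. Statist. Plann. Inference 83, 91--100.
\item Antos, A., Lugosi, G. (1998) Strong minimax lower bounds for learning, Machine Learning 30, 31--56.
\item Attias, I., Hanneke, S., Kalavasis, A., Karbasi, A., Velegkas, G. (2024) Universal rates for regression: separations between cut-off and absolute loss, Proc. 37th Conference on Learning Theory.
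\item Baraud, Y. (2011) Estimator selection with respect to Hellinger-type risks, Probab. Theory Related Fields 151, 353--401.
\item Barron, A., Hengartner, N. (1998) Information theory and superefficiency, Ann. Statist. 26, 1800--1825.
\item Bertsekas, D.P., Shreve, S.E. (1978) Stochastic Optimal Control: The Discrete Time Case, Academic Press, New York.
\item Bilodeau, B., Foster, D.J., Roy, D.M. (2023) Minimax rates for conditional density estimation via empirical entropy, Ann. Statist. 51, 762--790.
\item Bousquet, O., Hanneke, S., Moran, S., van Handel, R., Yehudayoff, A. (2021) A theory of universal learning, Proc. 53rd ACM Symposium on Theory of Computing, 532--541. Full version: arXiv:2011.04483.
\item Bousquet, O., Kane, D., Moran, S. (2019) The optimal approximation factor in density estimation, Proc. 32nd Conference on Learning Theory.
\item Dawid, A.P. (1984) Statistical theory: the prequential approach, J. Roy. Statist. Soc. A 147, 278--292.
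\item Doob, J.L. (1949) Application of the theory of martingales, in Le Calcul des Probabilit\'es et ses Applications, CNRS, Paris, 23--27.
\item Freund, Y., Schapire, R.E. (1996) Game theory, on-line prediction and boosting, Proc. 9th Conference on Computational Learning Theory, 325--332.
\item Gale, D., Stewart, F.M. (1953) Infinite games with perfect information, Ann. of Math. Studies 28, 245--266.
\item Hanneke, S., Moran, S. (2026) A theory of universal agnostic learning, arXiv:2601.20961.
\item Haussler, D. (1997) A general minimax result for relative entropy, IEEE Trans. Inform. Theory 43, 1276--1280.
\item Kechris, A.S. (1995) Classical Descriptive Set Theory, Springer, New York.
\item Kemperman, J.H.B. (1974) On the Shannon capacity of an arbitrary channel, Indag. Math. 36, 101--115.
\item Merhav, N., Feder, M. (1995) A strong version of the redundancy-capacity theorem of universal coding, IEEE Trans. Inform. Theory 41, 714--722.
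\item Nogales, A.G. (2022) The Bayes estimator of a conditional density: consistency, arXiv preprint.
\item Tricot, C. (1982) Two definitions of fractional dimension, Math. Proc. Cambridge Philos. Soc. 91, 57--74.
\item Yang, Y., Barron, A. (1999) Information-theoretic determination of minimax rates of convergence, Ann. Statist. 27, 1564--1599.
\item Yatracos, Y.G. (1985) Rates of convergence of minimum distance estimators and Kolmogorov's entropy, Ann. Statist. 13, 768--774.
\end{itemize}

\end{document}
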